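\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gR}{\mathcal R}
\newcommand{\gL}{\mathcal L}
\newcommand{\gV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharp Threshold for the Ability of PINNs\\ to Detect Finite-Time Blow-Up in Burgers' PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics Informed Neural Networks (PINNs) are used to search for finite-time singularities, often with a penalty on the gradient of the PDE residual. Kumar and Mukherjee asked whether the risk of such a loss can be shown to detect blow-up. We settle this for the periodic inviscid Burgers' PDE, in every dimension $d$ and for every Sobolev norm $H^s$, $s\ge0$, of the residual. If $d=1$, or $d=2$ and $s>1/2$, or $d\ge3$ and $s\ge1$, then for generic data the minimal risk on $[0,T]$ vanishes exactly when $T$ is at most the blow-up time $T_*$. In all other cases no blow-up of any datum is detected: on any time interval, every continuous field with the right initial value is a uniform limit of surrogates whose risk tends to zero. For the gradient-regularized risk ($s=1$) and a nondegenerate singularity, we prove that the minimal risk grows like $(T-T_*)^{2+d/2}$, and we prove an error bound whose constant stays finite up to and including $T_*$. No bound on the size, weights or derivatives of the net is assumed.
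\end{abstract}

\section{Introduction}

A PINN \cite{raissi} approximates the solution of a PDE by training a neural net to make the residual of the equation small. One prominent use of this method is the search for finite-time blow-up, where a solution with smooth initial data ceases to be smooth. Candidate singularities of the Boussinesq and Euler PDEs have been found in this way \cite{wang23,wang25,ganeshram}. The computation in \cite{wang23} penalizes derivatives of the residual as well as the residual itself.

Kumar and Mukherjee \cite{km} began a theoretical study of PINNs near blow-up, with the inviscid Burgers' PDE as the test case. Their bounds grow exponentially with the gradient of the solution. Their bound for general dimension also involves the gradient of the trained net, and it does not vanish with the residual. They close by asking whether an analysis of the risk of gradient-regularized losses could serve to detect blow-up.

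The least one can ask of such a detector is the following. A net with smooth activations is smooth at all times. So if it is trained on a time interval that contains a singularity, its risk should stay away from zero, however large the net is. Otherwise a sufficiently expressive net can pass through the singularity while reporting an excellent loss.

In this work we determine exactly which Sobolev risks have this property for Burgers' PDE. In three or more dimensions, \emph{one full derivative of the residual is both necessary and sufficient.} With any less, the risk places no restriction at all on the limits of minimizing sequences after the initial time.

\paragraph{Notation} We write $\T^d=\R^d/\Z^d$. The symbol $\nabla$ and the norms $H^s$ and $C^\gamma$ refer to the space variables, and $(\nabla v)r=(r\cdot\nabla)v$. The squared $H^s$ norm has Fourier weight $(1+4\pi^2|k|^2)^s$. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants, which may change from line to line.

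\section{Informal Summary of Our Results}

Fix a smooth $u_0:\T^d\to\R^d$ and consider
\begin{equation}\label{burgers}
\partial_tu+(u\cdot\nabla)u=0,\qquad u(0)=u_0 .
\end{equation}
A \emph{surrogate} is any smooth $v:[0,T]\times\T^d\to\R^d$. Its residual, its risk of order $s\ge0$, and the minimal risk are
\[
\gR(v)=\partial_tv+(v\cdot\nabla)v,\qquad
\gL_s(v)=\|v(0)-u_0\|_{H^s}^2+\int_0^T\|\gR(v)\|_{H^s}^2\,dt,\qquad
m_s(T)=\inf_v\gL_s(v).
\]
Thus $\gL_0$ is the usual PINN population risk and $\gL_1$ is its gradient-regularized version. The function $m_s(T)$ is nondecreasing in $s$ and in $T$.

Tanh nets with inputs $(t,\cos2\pi x_j,\sin2\pi x_j)$ are dense among surrogates in every space-time $C^k$ norm \cite{hornik}. Hence $m_s(T)$ is also the infimum of the risk over these nets, and every lower bound below applies to each of them.

Let $T_*$ be the blow-up time of \eqref{burgers}. Theorems \ref{th:flex} and \ref{th:rigid} give the following classification.
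\begin{center}
\begin{tabular}{c|c|c}
 & $m_s(T)=0$ for all data and all $T$ & $m_s(T)=0\iff T\le T_*$, for generic data\\ \hline
$d=1$ & no $s$ & $s\ge0$\\
$d=2$ & $s\le1/2$ & $s>1/2$\\
$d\ge3$ & $s<1$ & $s\ge1$
\end{tabular}
\end{center}
The critical order is $\min\{1,(d-1)/2\}$, and its two parts have different origins. When $s<1$, stirring the fluid at a small scale $\ell$ costs about $\ell^{1-s}$. When $s\le(d-1)/2$, a force of unit size acting on a very thin tube can be small in $H^s$. If both hold, a surrogate can squeeze fluid into thin tubes, accelerate it there and release it, all at negligible cost.

For $s=1$ we go further. Theorem \ref{th:rate} finds the exact order at which the minimal risk leaves zero. Theorem \ref{th:error} bounds the error by the risk, uniformly up to the singularity.

\section{Related Works}

Error bounds for PINNs in terms of residuals were developed in \cite{mishra,deryck} and adapted to blow-up scenarios in \cite{km}. Their constants often depend on norms of the trained net, and the convergence theory in \cite{amartya} relies on compactness of the approximations. Whether minimizing sequences converge to the intended solution is among the questions examined in \cite{eto}. For a class of viscous Hamilton--Jacobi--Bellman PDEs, \cite{wang22} shows that an $L^p$ risk is stable only if $p$ grows with the dimension. For master equations of finite-state games, which are non-conservative systems like \eqref{burgers}, convergence is proved in \cite{clz} for a supremum loss. Losses that include derivatives of the residual were proposed in \cite{son,yu}.

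For scalar conservation laws it is known that pointwise residuals behave badly at shocks \cite{wpinn,cg}. The row $d=1$ of our table is elementary and is included for completeness. For $d\ge2$ we know of no earlier result that decides whether a mean-square risk can be driven to zero past blow-up.

Theorem \ref{th:flex} is an $h$-principle in the spirit of Nash \cite{nash} and De Lellis--Sz\'ekelyhidi \cite{dls}, and one step of its proof is a corrugation. Rapid switching between forces is a standard device of control theory \cite{as}. Shnirelman \cite{shn} steered parallel Euler flows with forces that are small in $L^1_tL^2_x$. Stirring one velocity component to small scales by means of the others, with H\"older bounds on the force, appears in \cite{bdl}. A complementary question, the density of forces that \emph{produce} blow-up, is studied for Navier--Stokes in \cite{cao}.

On the side of lower bounds, our two-dimensional argument uses the strip identity of Dafermos \cite{dafermos}. Discarding a small set of bad trajectories is familiar from \cite{cdl}, and the local geometry of a first singularity is classical \cite{alinhac}.

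\subsection{Why Classical Stability Estimates Do Not Settle the Question}

The usual continuous dependence theory for \eqref{burgers} needs Lipschitz control of the residual, which $H^s$ provides only for $s>1+d/2$. Even uniform control needs $s>d/2$. The energy estimate for $w=v-u$ contains the term $\int|w|^2\operatorname{div}w$, which vanishes identically only when $d=1$. For $d\ge2$ the system is not in conservation form, so the entropy theory of scalar laws does not apply directly. None of these tools gives a threshold that stays bounded as $d$ grows.

\section{Results}

Define
\[
\bar X_t(a)=a+tu_0(a),\qquad \bar F=I+t\nabla u_0(a),\qquad \bar J(t,a)=\det\bar F .
\]
Then $T_*\in(0,\infty]$ is the first time at which $\bar J$ vanishes somewhere. For $t<T_*$ the solution is given by $u(t,\bar X_t(a))=u_0(a)$. If $T_*<\infty$, its gradient is unbounded as $t\to T_*$.

We call the blow-up \emph{simple} if $T_*<\infty$ and $\partial_t\bar J<0$ at every zero of $\bar J(T_*,\cdot)$. Equivalently, $-1/T_*$ is an algebraically simple eigenvalue of $\nabla u_0$ at these points. For a Baire-generic smooth datum, any blow-up is simple (Lemma \ref{lem:generic}). We call a simple blow-up \emph{nondegenerate} if the Hessian $\nabla^2\bar J$ is also positive definite at these points.

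\subsection{Risks That Detect No Blow-Up}

\begin{theorem}\label{th:flex}
Let $d=2$ and $0\le s\le1/2$, or let $d\ge3$ and $0\le s<1$. Let $T>0$, and let $V$ and $f$ be any smooth vector fields on $[0,T]\times\T^d$. For every $\eps>0$ there is a surrogate $v$ with
\[
v(0)=V(0),\qquad \sup|v-V|\le\eps,\qquad \|\gR(v)-f\|_{L^2(0,T;H^s)}\le\eps .
\]
In particular, $m_s(T)=0$ for every $u_0$ and every $T$. Every continuous field with initial value $u_0$ is a uniform limit of surrogates $v_n$ with $\gL_s(v_n)\to0$.
\end{theorem}

The proof is in \ref{pf:flex}. There is no relation between $V$ and $f$ in this statement. A minimizing sequence can therefore ignore a true singularity, and it can also imitate a singularity that the solution does not have. Bounding the output of the net does not help, since the convergence is uniform. In PDE terms, the forces for which a given datum has a smooth solution on $[0,T]$ are dense in $L^2(0,T;H^s)$.

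\subsection{Risks That Detect Blow-Up}

\begin{theorem}\label{th:rigid}
Let $d=1$ and $s\ge0$, or $d=2$ and $s>1/2$, or $d\ge3$ and $s\ge1$.
\begin{enumerate}
\item[(a)] If $T<T_*$ and $\gL_s(v_n)\to0$, then $v_n(t)\to u(t)$ in measure for every $t\le T$.
\item[(b)] If the blow-up is simple, then $m_s(T)=0$ if and only if $T\le T_*$.
\end{enumerate}
\end{theorem}

The proof is in \ref{pf:rigid}. The two theorems together cover every pair $(d,s)$, including the endpoints. For the gradient-regularized risk, detection is quantitative.

\begin{theorem}\label{th:rate}
Let $d\ge1$ and let the blow-up be simple. There are $c,\tau_0>0$, depending only on $u_0$, such that
\[
m_1(T_*+\tau)\ge c\,\tau^{2+d/2}\qquad\text{for }0\le\tau\le\tau_0 .
\]
If the blow-up is nondegenerate, then $m_1(T_*+\tau)\asymp\tau^{2+d/2}$ in this range.
\end{theorem}

The proof is in \ref{pf:rate}. So any single net with sufficiently small risk on $[0,T]$ yields the bound
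\[
T_*\ge T-C\,\gL_1(v)^{2/(d+4)},
\]
and this exponent cannot be improved. The same bound holds for any risk that dominates $\gL_1$, such as one that also penalizes the time derivative of the residual.

\subsection{An Error Bound That Holds Up to the Blow-Up Time}

\begin{theorem}\label{th:error}
Let $d\ge1$. Suppose that $T_0<T_*$, or that $T_0=T_*$ and the blow-up is nondegenerate. There is $C=C(u_0,T_0)$ such that every surrogate on every interval $[0,T]$ with $T\le T_0$ satisfies
\[
\sup_{t\le T}\int_{\T^d}\min\{1,|v-u|\}\,dx\le C\,\gL_1(v)^{1/2}.
\]
\end{theorem}

The proof is in \ref{pf:error}. It also shows that in the nondegenerate case $\bar X_{T_*}$ is a homeomorphism, which defines $u(T_*)$. Since $|u|\le\sup|u_0|$, projecting the output of the trained net onto the ball of that radius turns the estimate into an ordinary $L^1$ bound. The exponent $1/2$ is optimal, as one sees by adding a small constant to the datum. Unlike the constants in \cite{km}, the constant here depends neither on the net nor, for a nondegenerate blow-up, on the distance to the singularity.

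\subsection{An Explicit Blow-Up Scenario}

The datum
\[
u_0(x)=-\frac{\sin2\pi x_1}{2\pi}\prod_{j=2}^d\frac{2+\cos2\pi x_j}{3}\;e_1
\qquad\text{has}\qquad
\bar J=1-t\cos(2\pi a_1)\prod_{j=2}^d\frac{2+\cos2\pi a_j}{3}.
\]
It has a nondegenerate blow-up at $T_*=1$. For $d=3$ we get $m_1(1+\tau)\asymp\tau^{7/2}$ for small $\tau$, whereas $m_s(T)=0$ for all $T$ and all $s<1$.

\section{Conclusion}

For the periodic Burgers' PDE we have found exactly how much regularization of the residual is needed for the PINN risk to detect blow-up. A mean-square penalty on first derivatives is enough in every dimension. In dimensions three and higher, no smaller Sobolev order detects any blow-up.

Our results concern the population risk, and they do not describe which surrogates a particular optimizer finds. It would be useful to know how large a net must be to realize the constructions of Theorem \ref{th:flex}. The question of \cite{km} for gradient-regularized risks of the Euler and Boussinesq PDEs is not answered here. Our lower bound for $s=1$ uses a closed equation for the velocity gradient along each trajectory, and the pressure destroys this structure.

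\appendix
\section{Proofs for the Main Theorems}

\subsection{Proof of Theorem \ref{th:flex}}\label{pf:flex}

Put $k=1$ if $d=2$ and $k=2$ if $d\ge3$. Then $k\le d-1$, $s\le k/2$ and $s<1$. Fix $\gamma\in(s,1)$, so that $C^\gamma\subset H^s$. We use the interpolation inequality $\|\phi\|_{H^s}\le\|\phi\|_{L^2}^{1-s}\|\phi\|_{H^1}^s$ and, for $\ell\le1$, the implication
\begin{equation}\label{interp}
|\phi|\le C\ell,\quad|\nabla\phi|\le C\quad\Longrightarrow\quad\|\phi\|_{C^\gamma}\le C'\ell^{1-\gamma}.
\end{equation}

The proof has four steps. We first change a transported scalar from $0$ to $1$ with an arbitrarily small source. This lets us realize certain sudden changes of velocity. Repeating these changes cancels any part of the residual that points along real eigenvectors of $\nabla V$. Finally we perturb $V$ so that such eigenvectors span $\R^d$ outside a negligible set.

\begin{lemma}\label{lem:cell}
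Let $\theta>0$. There are smooth $\mu_n:[0,\theta]\times\T^k\to[0,1]$ and $W_n:[0,\theta]\times\T^k\to\R^k$, with $(\mu_n,W_n)=(0,0)$ near $t=0$ and $(\mu_n,W_n)=(1,0)$ near $t=\theta$, such that at all times
\begin{gather}
\|W_n\|_{C^\gamma}+\|\partial_tW_n\|_{C^\gamma}+\|W_n\cdot\nabla W_n\|_{C^\gamma}+\|W_n\|_{L^\infty}\|\mu_n\|_{C^\gamma}\le C,\label{cellA}\\
\|h(\mu_n)S_n\|_{H^s}\le\eps_n\|h\|_{C^1}\quad\text{for all }h\in C^1[0,1].\label{cellB}
\end{gather}
Here $S_n=\partial_t\mu_n+W_n\cdot\nabla\mu_n$, the constant $C$ is independent of $n$, and $\eps_n\to0$.
\end{lemma}

\begin{proof}
Fix a finite smooth partition of unity $\{\chi_j\}$ on $\T^k$, each member supported in a closed ball of radius $0.3$. For $k=1$, take $\chi_1$ even and equal to $1$ on $[-0.2,0.2]$, and take $\chi_2=1-\chi_1$. Divide $[0,\theta]$ into equal subintervals. On the $j$th one we pass from $\mu^j=\sum_{i<j}\chi_i$ to $\mu^j+\chi_j$ in three stages of fixed length. Centre the coordinate $\xi$ at the centre of the $j$th ball, and let $0<\delta<1/2$.

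\emph{Compression.} Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,0.3]$ and to $0$ on $[0.4,\infty)$. Let $\beta(t)$ decrease smoothly from $1$ to $0$ and be constant near the ends of the stage. For an integer $p\ge2/(1-\gamma)$, set
\[
\rho=\delta+(1-\delta)\beta^p,\qquad W=\dot\rho\,W_0(\xi/\rho),\qquad W_0(\eta)=\zeta(|\eta|)\eta .
\]
Transport $\mu$ by $W$, so that $S=0$. Along trajectories, $\eta=\xi/\rho$ obeys
\[
\dot\eta=|\dot\rho/\rho|\,(1-\zeta(|\eta|))\,\eta .
\]
This vector field is monotone, so distances in $\eta$ do not decrease. Hence $|\nabla\mu|\le C/\rho$.

Uniformly in $\delta$ we have $|\dot\rho|+|\ddot\rho|+\dot\rho^2/\rho\le C\rho^{1-2/p}\le C\rho^\gamma$. Each of $W$, $\partial_tW$ and $W\cdot\nabla W$ is a combination of fixed profiles at scale $\rho$ with these coefficients. This gives \eqref{cellA}. At the end of the stage, the ball of radius $0.3$ has been scaled by $\delta$.

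\emph{Source.} Put $W=0$ and add $\chi_j(\xi/\delta)$ to $\mu$ with a smooth ramp in time. Then $h(\mu)S=\phi(t,\xi/\delta)$, where $\phi$ is supported in $|\eta|\le0.3$ and $\|\phi(t)\|_{C^1}\le C\|h\|_{C^1}$. By interpolation, the $H^s$ norm is at most $C\delta^{k/2-s}\|h\|_{C^1}$.

\emph{Expansion.} Run the compression backwards, again with $S=0$. The same bounds hold, and we arrive at $\mu^j+\chi_j$.

Letting $\delta\to0$ proves the lemma if $s<k/2$. There remains the case $k=1$, $s=1/2$. Here $\phi$ is even and is constant on $|\eta|\le0.2$. Choose an odd increasing diffeomorphism $\Psi_N$ of $\R$ that is the identity outside $(-0.4,0.4)$ and equals $0.3(\eta/0.3)^N$ on $[0.2,0.3]$. Join it to the identity by convex combinations.

Just before the source stage, transport $\mu$ by this isotopy in the variable $\xi/\delta$. Add $\chi_j(\Psi_N^{-1}(\xi/\delta))$ in the source stage, and then undo the isotopy. During the two new stages, the left side of \eqref{cellA} is at most $C_N\delta^{1-\gamma}$. In the source stage we now have
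\[
h(\mu)S=\phi\big(t,\,0.3\,|\xi/(0.3\delta)|^{1/N}\big).
\]
The same formula with $\xi\in\R^2$ defines a radial function whose squared $H^1$ norm is at most $C(N^{-1}+\delta^2)\|h\|_{C^1}^2$. The trace theorem gives \eqref{cellB} if we let $N\to\infty$ and choose $\delta=\delta(N)$ small enough.
\end{proof}

Call a pair $(V^-,V^+)$ of smooth fields on $\T^d$ a \emph{shear jump} if the following holds. The difference $V^+-V^-$ is compactly supported in a finite, possibly empty, union of disjoint open balls. For each ball there is a unit vector $r$ such that, with $\Pi=I-r\otimes r$, the fields $\Pi V^-$ and $\Pi V^+$ agree on that ball and are an affine function of $\Pi x$ there.

For $\mu\in[0,1]$ and small $|t|$, let $\gV(t,x,\mu)$ be the smooth solution of Burgers' PDE with datum $(1-\mu)V^-+\mu V^+$.

\begin{lemma}\label{lem:jump}
Let $(V^-,V^+)$ be a shear jump. For all small $\theta>0$ and all $\eps>0$ there is a smooth $v$ on $[0,\theta]\times\T^d$ with $\sup_t\|\gR(v)\|_{H^s}\le\eps$. It equals $\gV(\cdot,\cdot,0)$ near $t=0$ and $\gV(\cdot,\cdot,1)$ near $t=\theta$. At each point it is within $\eps$ of $\gV(t,x,\mu)$ for some $\mu$.
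\end{lemma}

\begin{proof}
For small $\theta$, the field $\partial_\mu\gV$ is supported in a fixed compact subset of the balls. Outside the balls we put $v=\gV$, and we treat each ball $B$ separately. Choose $\kappa\in C_c^\infty(B)$ equal to $1$ on the part of that compact set in $B$.

For small $\theta$, the characteristics through a neighbourhood of $\operatorname{supp}\kappa$ start in $B$. On this neighbourhood the transverse label $\Pi(x-t\gV)$ is therefore an invertible affine function of $\Pi x$, independent of $\mu$. Let $b(t,x)\in\R^k$ consist of $k$ of its coordinates in a basis of $r^\perp$. Then
\[
(\partial_t+\gV\cdot\nabla)b=0\qquad\text{for every }\mu .
\]
Let $E(t)$ be a smooth right inverse of $\nabla b$. With $\xi=b/\ell$, define
\[
v=\gV\big(t,x,\mu_n(t,\xi)\big)+\ell\kappa\,E\,W_n(t,\xi).
\]
Then $(\partial_t+v\cdot\nabla)\xi=\kappa W_n$ near $\operatorname{supp}\kappa$. Since $\kappa=1$ wherever $\partial_\mu\gV\ne0$, we get
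\[
\gR(v)=\partial_\mu\gV\,S_n
+\ell\big[\kappa(\nabla_x\gV)E+(v\cdot\nabla\kappa)E+\kappa\dot E\big]W_n
+\ell\kappa E\big(\partial_tW_n+\kappa\,W_n\cdot\nabla W_n\big).
\]
By \eqref{cellA}, the last two terms are $O(\ell^{1-\gamma})$ in $C^\gamma$, uniformly in $n$. The last summand of \eqref{cellA} handles the dependence of the bracket on $\mu_n$. Fix $\ell$ small.

For the first term, write $\partial_\mu\gV=\kappa\sum_{j\in\Z^d}e^{2\pi ij\cdot x}h_j(t,\mu)$ on $B$. The norms $\|h_j(t)\|_{C^1}$ decay faster than any power of $|j|$. The map $\phi\mapsto\kappa\,\phi(b/\ell)$ is bounded from $H^s(\T^k)$ to $H^s(\T^d)$. So by \eqref{cellB} the first term has $H^s$ norm at most $C_\ell\eps_n$. Now take $n$ large.
\end{proof}

\begin{lemma}\label{lem:eigen}
Let $V$ be a surrogate and let $G=\sum_ig_ir_i$ be a finite sum. Suppose that each $g_i$ is a smooth scalar function and that, near $\operatorname{supp}g_i$, $r_i$ is a smooth field of unit eigenvectors of $\nabla V$. For every $\eps>0$ there is a surrogate $v$ with $v(0)=V(0)$, $\sup|v-V|\le\eps$ and
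\[
\|\gR(v)-\gR(V)+G\|_{L^2H^s}\le\eps .
\]
\end{lemma}

\begin{proof}
Write $D_t=\partial_t+V\cdot\nabla$ and divide $[0,T]$ into steps of small length $L$. Until the last paragraph, constants do not depend on $L$.

\emph{A piecewise smooth field.} On a step $[t_0,t_0+L]$, transport a lattice partition of unity of scale $L$ by the flow of $V$. This gives functions $\chi_\nu$ with $\sum\chi_\nu=1$, $D_t\chi_\nu=0$ and $|\nabla^j\chi_\nu|\le CL^{-j}$ for $j\le2$. They are supported in balls $B(x_\nu(t),L)$, and each $B(x_\nu,3L)$ meets a bounded number of the other enlarged balls during the step.

By colouring, we can give each pair $(i,\nu)$ a time $t_{i\nu}$ from a bounded number of equally spaced interior points of the step, with two properties. First, $t_{i\nu}<t_{i'\nu'}$ whenever $i<i'$. Second, pairs that share a time have disjoint balls $B(x_\nu,3L)$. Put
\[
w=-(t-t_0)G+L\sum_{i,\nu}\mathbf 1_{\{t>t_{i\nu}\}}\,\chi_\nu g_ir_i .
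\]
This vanishes at both ends of the step. Between jumps,
\begin{equation}\label{wbounds}
|\nabla^jw|\le CL^{1-j}\quad(j\le2),\qquad|\nabla^j(D_tw+G)|\le CL^{1-j}\quad(j\le1).
\end{equation}

\emph{Making each jump a shear jump.} Consider a pair for which $\chi_\nu g_i$ is not identically zero at time $t_{i\nu}$. On $B(x_\nu,3L)$, the one-sided limits of $V+w$ at this time have the form
\[
U^\pm=V+LH+L\phi^\pm r_i,\qquad H=-\frac{t_{i\nu}-t_0}{L}G+\sum_{i'<i}g_{i'}r_{i'} .
\]
Here $\|H\|_{C^2}\le C$, and the scalars $\phi^\pm$ satisfy $|\nabla^j\phi^\pm|\le CL^{-j}$. Set $r=r_i(x_\nu)$, $\Pi=I-r\otimes r$ and
\[
A(x)=V(x_\nu)+\nabla V(x_\nu)(x-x_\nu)+LH(x_\nu).
\]
Because $r$ is an eigenvector, $\Pi A$ is an affine function of $\Pi x$. Because $\Pi r_i=O(L)$ on the ball,
\[
|\nabla^j\Pi(A-U^\pm)|\le CL^{2-j}\qquad(j\le2).
\]
Let $c^\pm=\tilde\chi\,\Pi(A-U^\pm)$, where $\tilde\chi$ is a cutoff at scale $L$ that equals $1$ on $B(x_\nu,2L)$ and is supported in $B(x_\nu,3L)$.

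Transport $c^-$ backwards and $c^+$ forwards by the flow of $V$. Cut them off smoothly within a third of the spacing between jump times, and add them to $w$. They have size $L^2$ and vary over times comparable to $L$, so \eqref{wbounds} persists. Every jump of $V+w$ is now a shear jump, with balls $B(x_\nu,2L)$. We regard the interior endpoints of the steps as trivial shear jumps.

Between jumps,
\[
\gR(V+w)-\gR(V)+G=(D_tw+G)+w\cdot\nabV+w\cdot\nabla w ,
\]
where the middle term is $(w\cdot\nabla)V$. By \eqref{interp} and \eqref{wbounds} this is $O(L^{1-\gamma})$ in $H^s$. Fix $L$ small.

\emph{Smoothing the jumps.} At each of the finitely many jump times $t_1$, use Lemma \ref{lem:jump} on $[t_1,t_1+\theta]$. On the two adjacent intervals of length $\theta$, use a time cutoff to interpolate between $V+w$ and the corresponding exact solution $\gV(t-t_1,\cdot,0)$ or $\gV(t-t_1,\cdot,1)$. The interpolated fields differ by $O(\theta)$ in $C^2$, so the residual there is bounded in $C^1$ independently of $\theta$. These changes add $O(\sqrt\theta)$ to the error in $L^2H^s$, and the result stays within $CL+o(1)$ of $V$. Take $\theta$ small.
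\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flex}]
\emph{A family of matrices with simple spectrum.} Choose pairwise non-parallel $n_1,\dots,n_Q\in\Z^d$ such that the $n_j\otimes n_j$ span the symmetric matrices even after any one of them is deleted. We claim that for almost every $c\in\R^Q$, the matrix
\[
M(\sigma)=\sum_j\sigma_jc_j\,n_j\otimes n_j
\]
has simple spectrum for all $\sigma$ on the edges of the cube $[-1,1]^Q$.

Indeed, on the edge along which $\sigma_j$ varies, the map $(c,\sigma_j)\mapsto M$ is a submersion. Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two \cite{vnw}. Their preimage has dimension at most $Q-1$, so its projection to $c$ is null. Fix such a $c$.

\emph{Corrugation.} Let $H_\delta$ be a smoothed $1$-periodic sawtooth with $|H_\delta|,|H_\delta'|\le1$, and with $|H_\delta'|=1$ at distance at least $\delta$ from $\frac12\Z$. Put
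\[
h(a)=\sum_jc_jn_jH_\delta(n_j\cdot a).
\]
Then $\nabla h=M(\sigma)$ with $\sigma_j=H'_\delta(n_j\cdot a)$. Let $Z_\delta$ be the set where at least two of the $n_j\cdot a$ are within $\delta$ of $\frac12\Z$. Outside $Z_\delta$, the point $\sigma$ lies on an edge of the cube.

Let $X_t$ be the flow of $V$. Let $\psi(t)$ be smooth and zero near $t=0$, with $|\psi|\sup_\sigma|M|\le1/2$. For $1/\lambda\in\mathbb N$, define
\[
Y_t(a)=a+\lambda\psi(t)h(a/\lambda),\qquad\tilde X_t=X_t\circ Y_t .
\]
These are diffeomorphisms, bi-Lipschitz uniformly in $\lambda$ and $\delta$. Let $\tilde V$ be the velocity field of $\tilde X$. Then $\tilde V(0)=V(0)$ and $|\tilde V-V|\le C_\psi\lambda$. Differentiating twice in time gives
\[
\big(\gR(\tilde V)-\gR(V)\big)\circ\tilde X=2\nabla\dot X(Y)\dot Y+\nabla^2X(Y)[\dot Y,\dot Y]+\nabla X(Y)\ddot Y .
\]
By \eqref{interp}, $\|\gR(\tilde V)-\gR(V)\|_{H^s}\le C_\psi\lambda^{1-\gamma}$, uniformly in $\delta$.

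With $F=\nabla X(Y)$, differentiating the identity $\tilde V\circ\tilde X=V\circ\tilde X+F\dot Y$ in $a$ gives
\[
F^{-1}(\nabla\tilde V)F=\dot\psi\,\big[M(I+\psi M)^{-1}+O(\lambda)\big]+O(1).
\]
The implied constants are independent of $\psi,\lambda,\delta$. When $a/\lambda\notin Z_\delta$, the matrix $M(I+\psi M)^{-1}$ lies in a fixed compact set of symmetric matrices with simple spectrum. So there is $K$ such that, for small $\lambda$, the matrix $\nabla\tilde V$ has $d$ distinct real eigenvalues wherever $|\dot\psi|\ge K$ and $a/\lambda\notin Z_\delta$.

\emph{Cutting off the exceptional set.} Choose $\psi$ rapidly oscillating, so that $|\dot\psi|>K$ outside a set of times of very small measure. Choose a smooth cutoff $\omega_0(t)$ supported in $\{|\dot\psi|>K\}$ with
\[
\|(1-\omega_0)(\gR(V)-f)\|_{L^2H^s}\le\eps .
\]
Then fix $\lambda$ so small that $C_\psi\lambda^{1-\gamma}\le\eps$.

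The set $Z_\delta$ lies within $C\delta$ of finitely many subtori of codimension two. So there is a smooth cutoff $\omega_1$, equal to $1$ near $Z_\delta$, with $|\operatorname{supp}\omega_1|\le C\delta^2$ and $|\nabla\omega_1|\le C/\delta$. Interpolation gives $\|\omega_1(\tilde X_t^{-1}/\lambda)\|_{H^s}\le C\delta^{1-s}\lambda^{-s}$. Hence, for small $\delta$, the field
\[
G=\omega_0(t)\,\big(1-\omega_1(\tilde X_t^{-1}/\lambda)\big)\,(\gR(V)-f)
\]
satisfies $\|\gR(\tilde V)-G-f\|_{L^2H^s}\le C\eps$.

Near $\operatorname{supp}G$, the matrix $\nabla\tilde V$ locally has a smooth basis of unit eigenvectors. By a partition of unity, $G$ has the form required in Lemma \ref{lem:eigen}. Applying that lemma to $\tilde V$ proves the first assertion. For the others, take $f=0$ and approximate a continuous field uniformly by smooth fields with initial value $u_0$.
\end{proof}

\subsection{Useful Lemmas}

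\begin{lemma}\label{lem:generic}
For a residual set of $u_0\in C^\infty(\T^d;\R^d)$, either $T_*=\infty$ or the blow-up is simple.
\end{lemma}

\begin{proof}
By Thom's transversality theorem, for a residual set of data the map $(t,a)\mapsto\bar F$, $t>0$, is transverse to each manifold of matrices of fixed rank. Consider such a datum, and a point $(T_*,a_0)$ where $\bar F$ has corank $j\ge1$. The entries of a $j\times j$ Schur complement $B$ extend to local coordinates centred there, and $\bar J$ is a nonvanishing multiple of $\det B$.

The function $t$ has a local minimum on $\{\det B=0\}$ at this point. If $j\ge2$, that set contains all the coordinate axes, which forces $dt=0$. This is impossible, so $j=1$ and $d\bar J\ne0$. Since $a_0$ minimizes $\bar J(T_*,\cdot)$, we have $\nabla\bar J=0$. Therefore $\partial_t\bar J\ne0$, and it must be negative.
\end{proof}

Suppose the blow-up is simple and $\bar J(T_*,a_0)=0$. Lift to $\R^d$ and write $x=(y,x')\in\R\times\R^{d-1}$. After a translation, a Galilean transformation and an orthogonal change of variables, we may assume that
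\[
a_0=0,\qquad u_0(0)=0,\qquad\nabla u_{0,1}(0)=-e_1/T_* .
\]

\begin{lemma}\label{lem:normal}
For $t$ near $T_*$, the functions $z=u_{0,1}(a)$ and $x'=\bar X_t(a)'$ are coordinates on a fixed neighbourhood of $a=0$. Write the first component of $\bar X_t(a)$ as $Y(t,z,x')$. Then $\partial_zY$ is a smooth nonvanishing multiple of $\bar J$, and
\[
Y(t,z,x')=(t-T_*)z+O\big(|z|^3+|x'|^2+|t-T_*|z^2\big).
\]
\end{lemma}

\begin{proof}
The matrix $\nabla u_0(0)$ is block triangular, with diagonal blocks $-1/T_*$ and $A'$. Simplicity means that $I+T_*A'$ is invertible, so $(z,x')$ are coordinates. The statement about $\partial_zY$ is the chain rule for determinants.

For every $t$, the function $Y-(t-T_*)z=a_1+T_*z$ vanishes to second order at the origin. It therefore suffices to prove the expansion at $t=T_*$. There $\bar J\ge0$ and $\bar J$ vanishes at the origin, so $\partial_zY=O(z^2+|x'|^2)$. Also $Y(T_*,0,x')=O(|x'|^2)$. Integrate in $z$.
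\end{proof}

For a surrogate $v$, let $X_t$ be its flow, $F=\nabla X_t$ and $J=\det F$. Note that $J>0$. Put $R=\gR(v)$ and define $e(a)\ge0$ by
\[
e(a)^2=|v(0,a)-u_0(a)|^2+|\nabla v(0,a)-\nabla u_0(a)|^2+\int_0^T\big(|R|^2+|\nabla R|^2\big)(t,X_t(a))\,J(t,a)\,dt .
\]
A change of variables gives $\int e^2\,da=\gL_1(v)$.

\begin{lemma}\label{lem:traj}
Suppose that $T_0<T_*$, or that the blow-up is simple and $T_0=T_*+\tau_0$ with $\tau_0$ small. There are $e_0,C>0$, depending only on $u_0$ and $T_0$, with the following property. If $T\le T_0$ and $e(a)\le e_0$, then for all $t\le T$,
\[
|X-\bar X|+|J-\bar J|+J\,|\dot X-u_0|\le Ce(a).
\]
\end{lemma}

\begin{proof}
By compactness there is $c>0$ such that at each point of $[0,T_0]\times\T^d$, either $\bar J\ge2c$ or $\partial_t\bar J\le-2c$. Fix $a$ with $e=e(a)$ small. Let $[0,t_1]$ be the largest subinterval of $[0,T]$ on which
\begin{equation}\label{boot}
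|F-\bar F|\le1,\qquad|J-\bar J|\le c,\qquad|\partial_t(J-\bar J)|\le c .
\end{equation}
On this interval, $J<c$ implies $\dot J\le-c$. Hence $J(r)\ge\min\{c,\,J(t)+c(t-r)\}$ for $r\le t\le t_1$. Since $0<J\le C$, we obtain
\[
J(t)+(t-r)\le CJ(r).
\]
So the function $\Lambda(t)=1+(\int_0^tJ^{-1}dr)^{1/2}$ satisfies
\[
J\Lambda^2\le C,\qquad\int_0^{t_1}\Lambda^2\,dt\le C+2\int_0^{t_1}\frac{t_1-r}{J(r)}\,dr\le C .
\]
We have $\ddot X=R(t,X)$ and $\ddot F=\nabla R(t,X)F$. By Cauchy--Schwarz,
\[
|\dot X-u_0|+|\dot F-\nabla u_0|\le Ce\Lambda .
\]
It follows that $|X-\bar X|+|F-\bar F|+|J-\bar J|+J|\dot X-u_0|\le Ce$.

Finally,
\[
\ddot J=J\operatorname{div}R+D^2\!\det(F)[\dot F,\dot F],
\]
and $\bar J$ satisfies the same identity with $R=0$ and $\bar F$ in place of $F$. Therefore
\[
|\partial_t(J-\bar J)|\le Ce+C\int_0^{t_1}(e\Lambda+e^2\Lambda^2)\,dt\le Ce .
\]
For small $e_0$, all inequalities in \eqref{boot} are thus strict, and $t_1=T$.
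\end{proof}

\subsection{Proof of Theorem \ref{th:rigid}}\label{pf:rigid}

If $T_*<\infty$, the datum $(1-\eps)u_0$ has lifespan $T_*/(1-\eps)$. So $m_s(T)=0$ for $T\le T_*$. For $s\ge1$, the remaining assertions follow from Theorems \ref{th:rate} and \ref{th:error}, whose proofs do not use the present theorem. We are left with $d=1$, $s=0$ and with $d=2$, $1/2<s<1$.

Both cases use Lipschitz functions $M(t,y)$ of one space variable that satisfy
\begin{equation}\label{sub}
\partial_tM+M\partial_yM\le g\quad\text{a.e.},\qquad g\ge0 .
\end{equation}
If $M$ satisfies \eqref{sub}, so does its positive part $M_+$.

\begin{lemma}\label{lem:persist}
Let $M_n$ satisfy \eqref{sub} on $[t_0,t_1]\times\R$, with $g_n\to0$ in $L^1$ on bounded sets. Suppose that $(M_n(t_0)-b)_+\to0$ in measure on $[y_1,y_2]$, where $b\in\R$. Then $(M_n(t_1)-b)_+\to0$ in measure on $[y_1,y_2]+b(t_1-t_0)$.
\end{lemma}

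\begin{proof}
Let $\eta(M)=\min\{1,(M-b)_+/\delta\}$ and $Q(M)=\int_{-\infty}^M\xi\,\eta'(\xi)\,d\xi$. Then $b\eta\le Q\le(b+\delta)\eta$ and
\[
\partial_t\eta(M_n)+\partial_yQ(M_n)\le g_n/\delta .
\]
Integrate over the region $y_1+(b+\delta)(t-t_0)\le y\le y_2+b(t-t_0)$. Both lateral fluxes are outgoing, so the integral of $\eta(M_n)$ over the top side tends to zero. Let $\delta\to0$.
\end{proof}

\paragraph{The case $d=1$.} For $w=v-u$, the energy identity reads
\[
\frac{d}{dt}\int w^2=-\int u_xw^2+2\int w\,\gR(v),
\]
and Gr\"onwall's inequality gives (a).

For (b), suppose that $\gL_0(v_n)\to0$ on $[0,T]$ with $T>T_*$. Normalize so that $u_0(0)=0$ and $u_0'(0)=-1/T_*$. Then $u_0$ decreases on some interval $[-y_0,y_0]$. For small $h>0$, apply Lemma \ref{lem:persist} on $[h,y_0]$ with $b=u_0(h)<0$. The translated interval contains a neighbourhood of $0$, because $h+Tb<0<y_0+Tb$. So near $0$ we have $v_n(T)\le u_0(h)+o(1)$ in measure. The symmetry $(y,v)\mapsto(-y,-v)$ gives $v_n(T)\ge u_0(-h)-o(1)$ there. This is a contradiction.

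\paragraph{The case $d=2$.} The idea is to take the maximum of one velocity component over the other coordinate. Let $z$ and $w$ be smooth functions of $(t,y,x')$ with
\[
\partial_tz+z\partial_yz+w\,\partial_{x'}z=\phi .
\]
Let $K(t)$ be either $\T$ or an interval whose endpoints move inwards at a constant speed of at least $\sup|w|$. Then
\begin{equation}\label{envelope}
M=\max_{x'\in K(t)}z\quad\text{is Lipschitz and satisfies \eqref{sub} with}\quad g=\max_{x'\in K(t)}|\phi| .
\end{equation}
To see this, take a point where $M$ is differentiable, and follow the trajectory of $(z,w)$ backwards from a maximizer. Its $x'$ coordinate stays in $K$. Hence $M(t-h,y-hM)\ge M(t,y)-hg+o(h)$ as $h\downarrow0$.

Fix $q>2$ such that $\sigma=\frac12-\frac1q<s-\frac12$. The embeddings $H^s\subset H^\sigma_y(H^{s-\sigma}_{x'})\subset L^q_y(L^\infty_{x'})$ give
\begin{equation}\label{embed}
\big\|\max_{x'}|\phi|\big\|_{L^q_y}\le C\|\phi\|_{H^s}.
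\end{equation}
This also holds on bounded sets in rotated coordinates.

\begin{lemma}\label{lem:sup}
Fix $\beta\in(1/q,1/2)$. Let $M\ge0$ satisfy \eqref{sub} on $[0,T]\times\T$ with right side $g(t,y)+h(t)$, where $g,h\ge0$. Put
\[
G=\|M(0)\|_{L^q}+\|g\|_{L^2_tL^q_y},\qquad N(t)=\sup_{r\le t}r^\beta\|M(r)\|_{L^\infty}.
\]
Then, with $C=C(q,\beta,T)$ and for all $\eps\in(0,1]$,
\[
N(t)\le C\Big(\eps+\eps^{-1/q}G+\int_0^th\Big).
\]
\end{lemma}

\begin{proof}
Fix $(t,y)$ with $t>0$. Solve $\dot y(r)=M(r,y(r))$ backwards from this point, and put $\mu(r)=M(r,y(r))$. For $0<\xi\le1$, let $A_\xi(r)$ be the mean of $M(r,\cdot)$ over $[y(r),y(r)+\xi]$, and let $\Delta_\xi(r)=M(r,y(r)+\xi)-\mu(r)$. Integrating \eqref{sub} over this strip, as in \cite{dafermos}, gives
\begin{equation}\label{strip}
\dot A_\xi+\frac{\Delta_\xi^2}{2\xi}\le\xi^{-1/q}\|g(r)\|_{L^q}+h(r).
\end{equation}
For $j\ge1$, set
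\[
\tau_j=2^{-j}t,\quad I_j=[t-\tau_j,\,t-\tau_{j+1}],\quad\ell_j=\eps(\tau_j/T)^{\beta q},\quad
B_j=\ell_j^{-1/q}\tau_j^{1/2}G+\int_{I_j\cup I_{j+1}}h .
\]
On these intervals, $0\le M\le\Lambda:=(2/t)^\beta N(t)$. So \eqref{strip} gives
\[
\int_{I_j\cup I_{j+1}}\Delta_\xi^2\,dr\le2\ell_j(\Lambda+B_j)\qquad\text{for }\xi\le\ell_j .
\]
Now $A_{\ell_j}-\mu$ is the mean of $\Delta_\xi$ over $0<\xi<\ell_j$. Hence the mean of $|A_{\ell_j}-\mu|$ over $I_j$, or over $I_{j+1}$, is at most
\[
E_j=C\big(\ell_j(\Lambda+B_j)/\tau_j\big)^{1/2}.
\]
Let $\mu_j$ be the mean of $\mu$ over $I_j$. Using \eqref{strip} again, without its quadratic term, we get
\[
\mu_{j+1}\le\mu_j+B_j+2E_j,\qquad\mu_1\le E_1+C\eps^{-1/q}t^{-\beta}G+\int_0^th .
\]
Since $\beta<1/2$, we have $B:=\sum B_j\le C\eps^{-1/q}G+2\int_0^th$. Since $\beta q>1$, we have $\sum E_j\le C\sqrt{\eps(\Lambda+B)}$. As $\mu_j\to M(t,y)$, it follows that
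\[
t^\beta M(t,y)\le C\Big(\eps+\eps^{-1/q}G+\int_0^th+\sqrt{\eps N(t)}\Big).
\]
Take the supremum over $y$ and over earlier times, and absorb the last term.
\end{proof}

\emph{Proof of (a).} Let $T<T_*$, and define $z$ by $v(t,\bar X_t(a))=u_0(a)+\bar Fz(t,a)$. Then
\[
\partial_tz+z\cdot\nabla z=\bar F^{-1}\big(\gR(v)\circ\bar X-2(\nabla u_0)z-t\nabla^2u_0[z,z]\big).
\]
Apply \eqref{envelope} and Lemma \ref{lem:sup} to $(\max_{a_2}z_1)_+$, and to its three analogues obtained by reflecting and exchanging coordinates. We can take $h=C(\|z\|_{L^\infty}+\|z\|_{L^\infty}^2)$. By \eqref{embed} and the invariance of $H^s$ under diffeomorphisms, $G\le C\gL_s(v)^{1/2}$.

So the continuous function $P(t)=\sup_{r\le t}r^\beta\|z(r)\|_{L^\infty}$ satisfies $P(0)=0$ and
\[
P(t)\le C\big(\eps+\eps^{-1/q}\gL_s(v)^{1/2}\big)+C\int_0^tr^{-2\beta}(P+P^2)\,dr .
\]
Since $2\beta<1$, Gr\"onwall's inequality and continuity show that $P(T)\to0$ as $\gL_s(v)\to0$. Thus $v_n(t)\to u(t)$ uniformly for each $t\in(0,T]$. At $t=0$ the convergence is in $L^2$.

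\emph{Proof of (b).} Suppose that $\gL_s(v_n)\to0$ on $[0,T]$ with $T>T_*$. Apply \eqref{envelope} and Lemma \ref{lem:sup} to the components of $v_n$ themselves, with $h=0$. This bounds $v_n$ uniformly on $[T_*/2,T]$. Pass to the frame of Lemma \ref{lem:normal}, and let $C_0$ be the bound in that frame.

For small $\tau$, put $t_0=T_*-\tau$, $t_1=T_*+\tau$ and $\zeta=\tau^{3/4}$. If $|z|\le3\zeta$ and $|x'|\le2C_0\tau$, Lemma \ref{lem:normal} gives
\[
Y(t_0,z,x')=-\tau z+O(\tau^2)=-\tau z+o(\tau\zeta).
\]
Also $u_1(t_0,Y(t_0,z,x'),x')=z$. By the intermediate value theorem,
\[
u_1(t_0)\le-\zeta\qquad\text{on }\big[\tfrac32\tau\zeta,\tfrac52\tau\zeta\big]\times\{|x'|\le2C_0\tau\}.
\]
Let $M_n$ be the maximum of $v_{n,1}$ over $|x'|\le C_0(t_1-t)$. By \eqref{envelope}, \eqref{embed} and the uniform convergence at time $t_0$, Lemma \ref{lem:persist} applies with $b=-\zeta$. It gives
\[
v_{n,1}(t_1,y,0)\le-\zeta+o(1)\qquad\text{in measure on }|y|\le\tau\zeta/2 .
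\]
The reflected argument gives $v_{n,1}(t_1,y,0)\ge\zeta-o(1)$ on the same interval. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{th:rate}}\label{pf:rate}

\emph{Lower bound.} Let $\bar J(T_*,a_0)=0$. Since $a_0$ is a minimum and the blow-up is simple,
\[
\bar J(T_*+\tau,a)\le C|a-a_0|^2-2c\tau
\]
for $a$ near $a_0$ and small $\tau$. So $\bar J(T_*+\tau,\cdot)\le-c\tau$ on a ball of radius $c'\sqrt\tau$. Every surrogate has $J>0$, so Lemma \ref{lem:traj} forces $e(a)\ge\min\{e_0,c\tau/C\}$ throughout this ball. Therefore $\gL_1(v)=\int e^2\,da\ge c''\tau^{2+d/2}$.

\emph{Upper bound.} If the blow-up is nondegenerate, then $\bar J(T_*,\cdot)$ has finitely many zeros $a_i$. Near each of them, $\nabla u_0$ has a simple real eigenvalue
\[
\lambda(a)\ge-1/T_*+c|a-a_i|^2 .
\]
Its other eigenvalues stay at a positive distance from $(-\infty,-1/T_*]$. Away from the $a_i$, all eigenvalues do.

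Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball. Put $\sigma=\tau/T_*^2$, $\rho=K\sqrt\sigma$ and
\[
\tilde u_0(a)=u_0(a)+\sigma\sum_i(a-a_i)\,\chi\big((a-a_i)/\rho\big).
\]
The gradient changes by at most $C\sigma$, with $C$ independent of $K$. For $|a-a_i|\le\rho$, the eigenvalue $\lambda$ increases by exactly $\sigma$. Elsewhere near $a_i$, the perturbed eigenvalue is at least $-1/T_*+(cK^2-C)\sigma$.

Fix $K$ large. For small $\tau$, every real eigenvalue of $\nabla\tilde u_0$ is then at least $-1/T_*+\sigma>-1/(T_*+\tau)$. The exact solution with datum $\tilde u_0$ is therefore a surrogate on $[0,T_*+\tau]$. Its risk is
\[
\|\tilde u_0-u_0\|_{H^1}^2\le C\sigma^2\rho^d\le C'\tau^{2+d/2}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{th:error}}\label{pf:error}

We first show that for $t\le T_0$, the map $\bar X_t$ is a homeomorphism and
\begin{equation}\label{inverse}
\bar J(t,a)\,|a-b|\le C\,|\bar X_t(a)-\bar X_t(b)|,
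\end{equation}
where distances are taken on $\T^d$. This is clear if $T_0<T_*$. If $T_0=T_*$, the inequality holds locally near every point where $\bar J>0$.

Near a zero of $\bar J$, use the coordinates of Lemma \ref{lem:normal}. By nondegeneracy, $\partial_zY$ has one sign for $t\le T_*$, and
\[
|\partial_zY|\asymp\bar J\asymp(T_*-t)+z^2+|x'|^2 .
\]
The mean of $z^2$ between $z_a$ and $z_b$ is at least $z_a^2/4$. Hence
\[
\bar J(t,a)|z_a-z_b|\le C|Y(t,z_a,x_a')-Y(t,z_b,x_a')|\le C\big(|y_a-y_b|+|x_a'-x_b'|\big).
\]
This gives \eqref{inverse} locally, and it shows that $\bar X_{T_*}$ is locally injective. By invariance of domain, $\bar X_{T_*}$ is a covering map. It is homotopic to the identity, so it is a homeomorphism. Compactness now gives \eqref{inverse} globally.

Fix $t\le T$ and let $\mathcal A=\{e\le e_0\}$. Since $\int J\,da=\int\bar J\,da=1$, Lemma \ref{lem:traj} and Markov's inequality give
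\[
|\T^d\setminus X_t(\mathcal A)|=\int_{\T^d\setminus\mathcal A}\bar J\,da+\int_{\mathcal A}(\bar J-J)\,da\le C\int e\,da .
\]
For $a\in\mathcal A$, define $b$ by $\bar X_t(b)=X_t(a)$. Then $v(t,X_t(a))=\dot X_t(a)$ and $u(t,X_t(a))=u_0(b)$. By Lemma \ref{lem:traj} and \eqref{inverse},
\[
J\,|v-u|(t,X_t(a))\le J|\dot X-u_0(a)|+C(\bar J+e)|a-b|\le Ce(a).
\]
Integrating over $\mathcal A$ and adding the measure of the remaining set, we obtain
\[
\int_{\T^d}\min\{1,|v-u|\}\,dx\le C\int e\,da\le C\,\gL_1(v)^{1/2}.\qquad\qed
\]

\end{document}
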